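# The Value of Lookahead in Task Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Task weighting by trajectory optimisation sets the weights of a mini-batch after inspecting several future mini-batches. We determine how much this lookahead can be worth, measured by the number of mini-batches that a causal rule needs in order to match it. Consider a linear model, real weights and a quadratic cost. If any planner with lookahead $T$ reaches a given cost in $N$ mini-batches of $M$ tasks, then a causal rule reaches twice that cost in $O(NTM)$ mini-batches, times one logarithm. This holds for every task distribution in every dimension, and it is tight up to a universal constant. An explicit algorithm attains it, up to further logarithms, without knowing the distribution. For non-negative weights the answer depends on the loss: the gain from lookahead is at most polynomial for the logistic loss, but can be exponential in $T$ for the squared loss.

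## 1 Introduction

Re-weighting training tasks or examples is a common way to improve a model trained by stochastic gradient descent (SGD). Most rules compute the weights from the current mini-batch (Ren et al., 2018; Collins et al., 2020). Nguyen, Do and Carneiro (2023) argued that this may be sub-optimal. Their method, TOW, draws $T$ mini-batches in advance and optimises all their weights together with the iterative linear quadratic regulator (iLQR). They proved that it converges to an approximately stationary point, and they proposed learning a global policy from the optimised trajectories as future work.

This leaves the premise of the method open. Is it useful to see future mini-batches, or could a good enough policy do as well without them? A comparison with uniform or greedy weights cannot settle this, because a policy may plan far ahead without seeing the data that will arrive. The comparison has to be with the best *causal* policy.

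Lookahead is clearly powerful. In $D$ dimensions, a planner that sees $D$ generic gradient directions can combine them to hit a target exactly, whereas a causal policy must fix each coefficient before it sees the next direction. Nevertheless, for linear models its value has a sharp bound that does not involve the dimension, the conditioning or the tails of the data. Our contributions are the following.

- We prove a prophet inequality for task weighting. With real weights, lookahead $T$ saves at most a factor of $TM$, times a logarithm, in the number of mini-batches (Theorem 4). The bound is tight in all its parameters at once (Theorem 6).
- We give a causal algorithm with this guarantee, up to logarithms, that does not know the task distribution. It runs a backward pass on past mini-batches and a forward pass on fresh ones.
- For non-negative weights, as used in TOW, we prove that the saving is at most polynomial for monotone losses such as the logistic loss (Theorem 5). For the squared loss it can be exponential in $T$, against every causal policy (Theorem 7).

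## 2 Background

### 2.1 Trajectory optimisation

Mini-batches $\mathcal B_1,\mathcal B_2,\dots$ are i.i.d., and each consists of $M$ task losses. Tasks within a mini-batch may be dependent. The state is the parameter $x_t\in\mathbb R^D$, with $x_1$ fixed, and the action is the weight vector $u_t\in\mathbb R^M$:
$$
x_{t+1}=x_t-\alpha\sum_{i=1}^M u_{ti}\nabla\ell_{ti}(x_t),\qquad \alpha>0. \tag{1}
$$
A parameter is judged by the quadratic cost
$$
R(x)=(x-x^\star)^\top H(x-x^\star),
$$
where the target $x^\star$ and the matrix $H\succeq0$ are arbitrary. We write
$$
w_t=H^{1/2}(x_t-x^\star),\qquad \Delta_t=w_t-w_{t+1},\qquad \|w\|_P^2=w^\top Pw,
$$
so that $R(x_t)=\|w_t\|^2$.

### 2.2 Meta-learning with linear models

**Assumption 1.** Each task loss has the form $\ell(x)=\varphi(a^\top x)$, for a random vector $a$ and a random differentiable function $\varphi$.

This covers regression and binary classification on fixed features. It also covers MAML (Finn et al., 2017) for linear regression, with any number of inner steps, when each query example has its own weight. In that case the adapted prediction is affine in $x$, and the excess meta-loss is a cost of the form $R$. No moment condition is placed on $a$.

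### 2.3 Task weighting with lookahead

**Definition 1.** A policy has *lookahead $T$* if $u_t$ is a measurable function of $\mathcal B_1,\dots,\mathcal B_{t+T-1}$ and an independent random seed. It is *causal* if it has lookahead $1$.

A policy may know the task distribution and the cost, and may use unlimited computation. TOW with SGD dynamics has lookahead $T$, whichever objective and solver it uses, and so does its receding-horizon variant. Rules based on a single mini-batch are causal, as are learnt global policies.

**Definition 2.** Let $0<\epsilon\le B$. A run of $N$ steps *succeeds* if $R(x_{N+1})\le\epsilon$ and $R(x_t)\le B$ for all $t\le N+1$.

Given a policy with lookahead $T\le N$ that succeeds with probability at least $\delta\in(0,1]$, we ask how many mini-batches a causal policy needs to reach cost $2\epsilon$. Throughout,
$$
m=\Big\lceil\frac{256\,NTM}{\delta}\Big\rceil,\qquad
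\beta=\frac{\epsilon}{16NB},\qquad
L=\lceil\log_2(1+m/\beta)\rceil=O\Big(\log\frac{2NTMB}{\delta\epsilon}\Big). \tag{2}
$$
In particular $L\ge12$.

## 3 Methodology

### 3.1 Task weighting without lookahead

Under Assumption 1, the step $\Delta_t$ lies in the span of $H^{1/2}a_{t1},\dots,H^{1/2}a_{tM}$. Let $A_t$ be a matrix whose columns form an orthonormal basis of this span. The $A_t$ are i.i.d. copies of a random matrix $A$. For $P\succ0$ define
$$
\mathsf K(P;A)=A(\beta I+A^\top PA)^{-1}A^\top,\qquad K(P)=\mathbb E\,\mathsf K(P;A).
$$
This matrix describes the best single step in the metric $P$:
$$
\min_c\ \|w-Ac\|_P^2+\beta\|c\|^2=w^\top\big(P-P\,\mathsf K(P;A)\,P\big)w. \tag{3}
$$
Since inversion reverses the Loewner order,
$$
P\preceq\theta P'\ \text{ with }\ \theta\ge1\quad\Longrightarrow\quad K(P)\succeq K(P')/\theta. \tag{4}
$$

In iLQR, a backward pass over the future mini-batches produces the metrics that the forward pass uses. Algorithm 1 builds them from mini-batches that have already gone by. For a failure probability $\delta'\in(0,1)$, put
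$$
n=8m,\qquad \tau=\frac1{4nL},\qquad n_0=\Big\lceil\frac9\tau\log\frac{8LM}{\tau\delta'}\Big\rceil .
$$

> **Algorithm 1** Causal task weighting
>
> *Backward pass.* Set $P_0=I$. For $i=0,\dots,L-1$:
> 1. Observe $n_0$ mini-batches and give them weight zero.
> 2. Let $\hat K_i$ be one half of the average of $\mathsf K(P_i;A)$ over them.
> 3. Set $P_{i+1}=(P_i^{-1}+n\hat K_i)^{-1}$.
>
> *Forward pass.* For $i=L-1,\dots,0$, and within it for $j=n-1,\dots,0$:
> 1. Set $P_{i,j}=(P_i^{-1}+j\hat K_i)^{-1}$ and receive a fresh mini-batch.
> 2. Apply (1) with weights minimising $\|w_{t+1}\|^2_{P_{i,j}}+\beta\|\Delta_t\|^2$.

If the task distribution is known, we set $\hat K_i=K(P_i)/2$, and the backward pass uses no data.

### 3.2 Complexity analysis

The forward pass uses $8mL$ mini-batches. The backward pass uses $Ln_0=O\big(mL^2(L+\log(1/\delta'))\big)$. With dense matrices and $M\le D$, each value of $i$ costs $O(D^3)$ operations to diagonalise $P_i^{-1}$ and $\hat K_i$ simultaneously. Each mini-batch then costs $O(D^2M)$.

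### 3.3 Convergence analysis

The analysis rests on a single metric $Q$. No policy with lookahead is likely to end much below $\|w_1\|_Q^2$, and Algorithm 1 nearly attains this value.

**Lemma 1.** There is a matrix $Q\succ0$ with $Q^{-1}=I+mK(Q)$. It satisfies
$$
2^{-L}I\preceq Q\preceq I,\qquad Q^{1/2}K(Q)Q^{1/2}\preceq I/m,\qquad \operatorname{tr}(I-Q)\le mM .
$$

*Proof.* See Appendix A.1.

**Lemma 2.** Under Assumption 1, every policy with lookahead $T$ satisfies, with probability at least $1-\delta/2$,
$$
\|w_{N+1}\|^2+\beta\sum_{t\le N}\|\Delta_t\|^2\ \ge\ \frac{15}{16}\|w_1\|_Q^2+\frac14\sum_{t\le N}\|\Delta_t\|_Q^2 .
$$

*Proof.* See Appendix A.2.

The reason is that, in the metric $Q$, mini-batches that are visible at the same time are nearly orthogonal. Seeing them together then offers no cancellation to exploit.

**Assumption 2.** The weights may be any real numbers, and for each fixed $x$ we have $\varphi'(a^\top x)\ne0$ almost surely.

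The second condition holds for the logistic loss, and for the squared loss with continuous label noise. Under Assumption 2, a causal policy can realise every step in the range of $A_t$.

**Lemma 3.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta'$ over the backward pass, and surely if the distribution is known. For every $w_1$, the forward pass ends with
$$
\mathbb E\|w_{\rm end}\|^2\le\tfrac32\|w_1\|_Q^2 .
$$

*Proof.* See Appendix A.3.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that some policy with lookahead $T$ succeeds in $N$ steps with probability at least $\delta$.

1. If the task distribution is known, Algorithm 1 reaches expected cost at most $2\epsilon$ after a number of mini-batches equal to
$$
8mL=O\Big(\frac{NTM}{\delta}\log\frac{2NTMB}{\delta\epsilon}\Big).
$$
2. If it is unknown, Algorithm 1 uses $O\big(\frac{NTM}{\delta}L^2(L+\log\frac1{\delta'})\big)$ mini-batches. With probability at least $1-\delta'$ over its backward pass, its expected final cost is at most $2\epsilon$.

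*Proof.* See Appendix A.4.

For example, with $M=1$ and constant $\delta$, complete foresight of $N$ tasks is worth at most $O(N^2L)$ tasks seen one at a time.

**Remark 1.** The causal policy need not be given $x^\star$. It can simulate the lookahead method on a first block of mini-batches, to which it gives weight zero, and take the output $\hat x$ as its target. The proof of Theorem 4 shows that $\|w_1\|_Q^2\le4\epsilon/3$. So if the simulated run succeeds, then $\|H^{1/2}(x_1-\hat x)\|_Q\le(\sqrt{4/3}+1)\sqrt\epsilon$. Lemma 3 and the triangle inequality then give expected cost at most $14\epsilon$.

Algorithm 1 may use negative weights. For classification losses this can be avoided at a polynomial price.

**Assumption 3.** The weights may be any non-negative numbers, and $\varphi'<0$ everywhere.

This holds for the logistic and exponential losses once the label is absorbed into $a$.

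**Theorem 5.** Let Assumptions 1 and 3 hold. Suppose that some policy with lookahead $T$ and non-negative weights succeeds in $N$ steps with probability at least $\delta$. Then some causal policy with non-negative weights reaches cost at most $2\epsilon$, with probability at least $1-\delta'$, after $O\big(N^4T^2M^4L^4/(\delta^4\delta')\big)$ mini-batches.

*Proof.* See Appendix A.5.

**Remark 2.** Averaging independent copies of the planner's steps, as in Maurey's empirical method, gives a causal policy that needs order $N^2B/\epsilon$ mini-batches for constant $\delta$. Theorems 4 and 5 depend on $B/\epsilon$ only through its logarithm. They therefore remain informative when the planner converges geometrically or hits the target exactly.

## 4 Related work

Besides TOW, optimal control has been used to choose data weights by Gu et al. (2024), and to choose teaching examples by Lessard et al. (2019). Liu et al. (2021) let a teacher choose the label of each randomly drawn example, which is a causal problem of the type in Section 3.1. Wu et al. (2018) and Das et al. (2026) show that optimising over a short horizon can give poor learning rates and poor data weights. Those results concern the horizon of the objective. Ours concern the information available about future data, so the competing causal policy may plan over any horizon.

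Comparing an online policy with a clairvoyant one is the subject of prophet inequalities (Krengel and Sucheston, 1977). Measuring the gap by the number of extra draws follows the competition complexity of Brustle et al. (2022), who study the selection of a scalar reward. Work on preview in linear quadratic control, such as Yu et al. (2020), previews additive disturbances, whereas here the directions of control are previewed. The closest model we know is that of Arya et al. (2021). They stabilise a system whose actuation direction is uniform on the sphere, using a policy that is greedy in a suitably chosen metric. We know of no earlier distribution-free bound on the value of previewing such directions that is logarithmic in the accuracy.

Several of our tools are known. The equation for $Q$ is a regularised form of the scatter equation of Tyler (1987), which also defines the radial isotropic position of Forster (2002). The backward pass resembles the fixed-point iteration for Lewis weights (Cohen and Peng, 2015). The trimming step for Theorem 5 adapts the outlier removal of Dunagan and Vempala (2004). Proposition 8 is an application of rejection sampling.

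## 5 Separations

This section gives task distributions on which lookahead beats every causal policy. Each planner below uses only disjoint windows of $T$ mini-batches, as TOW does. The proofs are in Appendix B.

### 5.1 Tightness of the prophet inequality

**Theorem 6.** Let $2\le T\le N$, $NT\ge64$, $M\ge1$, $\delta\le1/2$ and $B\ge(NTM/\delta)^4$. There is a distribution of mini-batches of logistic tasks, and a cost with $R(x_1)=1$, such that:

1. a policy with lookahead $T$ and non-negative weights reaches cost $0$ in $N$ steps with probability at least $\delta$, never exceeding cost $B$;
2. a causal policy with real weights that has expected cost at most $1/2$ after $N'$ steps must have
$$
N'\ge\frac{NTM}{768\,\delta}\log B .
$$

With $\epsilon=1/4$, this matches Theorem 4(1) up to a universal constant.

### 5.2 An exponential gain for non-negative weights

Under Assumption 2 or 3, the set of available steps does not depend on the state. With the squared loss and non-negative weights it does, through the sign of the residual. A planner can then prepare the state for a task that it knows is coming.

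**Theorem 7.** For each $\epsilon\in(0,1/4]$ there is $c>0$ such that the following holds for all large $T$. There is a distribution of least-squares tasks satisfying Assumption 1, with $M=1$, and a cost with $R(x_1)=1$, such that:

1. a policy with lookahead $T$ and weights in $[0,1]$ succeeds in $N=T$ steps, with $B=2$, with probability at least $1-e^{-cT}$;
2. for every causal policy with non-negative weights, however large, and every $N'\le e^{cT}$, we have $\Pr[R(x_{N'+1})\le1/2]\le e^{-cT}$.

The cost in this example is a validation cost, whose minimiser differs from that of the training loss. The dimension is exponential in $T$. If the causal weights are also confined to $[0,1]$, dimension $T+2$ suffices.

For bounded weights and stable convex training, the gain is never much larger than this.

**Proposition 8.** Consider arbitrary differentiable losses, and weight vectors in a finite set $\mathcal U\ni0$. For each $N$-step policy with lookahead $T$, some causal policy stops at a parameter with the same distribution, after at most $N|\mathcal U|^{T-1}$ mini-batches in expectation.

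Suppose that the weights lie in $[0,1]$, the updates (1) are non-expansive, and the gradients along the run have norm at most $G$. Rounding the weights to multiples of $1/q$ then moves $x_{N+1}$ by at most $\alpha NMG/q$. The rounded policy gains a factor of at most $(q+1)^{(T-1)M}$. So, within this class, the exponent in Theorem 7 has the right order up to a logarithm.

### 5.3 Several examples under one weight

Assumption 1 is needed for a dimension-free bound that is logarithmic in $1/\epsilon$, even with real weights.

**Proposition 9.** For each $N'$ there is a distribution of least-squares tasks with at most two examples each, and a cost, with the following properties. Lookahead $2$ reaches cost $0$ in two steps with probability $1/4$, never exceeding cost $1$. Every causal policy with real weights has $R(x_{N'+1})\ge1/(400N'^3)$ with probability at least $3/4$.

## 6 Discussion and conclusion

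Lookahead helps in two different ways. It lets a planner find mini-batches whose errors cancel, and for linear models with real weights this is worth a factor of order $TM$, times a logarithm, in the worst case. It also lets a planner prepare the state for a coming task, and this can be worth an exponential factor. In the first setting, a global time-dependent policy can replace trajectory optimisation. In the second, no causal policy can do so in general, however it is learnt.

The results have limits. Theorems 4 and 5 concern SGD and a quadratic final cost, and do not cover Adam or feature learning. The separations exhibit good lookahead policies, but do not show that iLQR finds them. The polynomial in Theorem 5 is probably not optimal. It is also open whether the gain can be exponential when the cost is the average training loss and all tasks share a minimiser.

## Appendix A Convergence analysis for causal task weighting

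### A.1 Existence of the metric (Lemma 1)

We have $0\preceq\mathsf K(P;A)\preceq I/\beta$, so $K$ is continuous by dominated convergence. The map $P\mapsto(I+mK(P))^{-1}$ sends the compact convex set $\{P:2^{-L}I\preceq P\preceq I\}$ into itself. Brouwer's theorem gives a fixed point $Q$.

Multiplying the fixed-point equation by $Q^{1/2}$ on both sides gives
$$
mQ^{1/2}K(Q)Q^{1/2}=I-Q\preceq I .
$$
Finally, $\operatorname{tr}\big(Q\,\mathsf K(Q;A)\big)=\operatorname{tr}\big((\beta I+A^\top QA)^{-1}A^\top QA\big)\le M$, which gives the trace bound. ∎

### A.2 The bound for lookahead policies (Lemma 2)

Write $\Delta_t=A_tc_t$ and $G_t=\beta I+A_t^\top QA_t$. Put
$$
y_t=Q^{1/2}w_t,\qquad z_t=G_t^{1/2}c_t,\qquad F_t=Q^{1/2}A_tG_t^{-1/2}.
$$
Then $y_{t+1}=y_t-F_tz_t$ and $\|z_t\|^2=\|\Delta_t\|_Q^2+\beta\|\Delta_t\|^2$. The $F_t$ are i.i.d., with $\|F_t\|_{\rm F}^2\le M$. By Lemma 1, $\mathbb EF_tF_t^\top\preceq I/m$.

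Let $t^-=\max(1,t-T+1)$. The vector $y_{t^-}$ is determined by the seed and $\mathcal B_1,\dots,\mathcal B_{t-1}$, so it is independent of $F_t$. With the convention $0/0=0$, define
$$
\eta_1^2=\sum_{t\le N}\frac{\|F_t^\top y_{t^-}\|^2}{\|y_{t^-}\|^2},\qquad
\eta_2^2=2\sum_{t\le N}\ \sum_{t^-\le s<t}\|F_t^\top F_s\|_{\rm F}^2 .
$$
By independence, $\mathbb E\eta_1^2\le N/m$ and $\mathbb E\eta_2^2\le2N(T-1)M/m$. Markov's inequality gives $\eta_1^2+\eta_2^2\le1/64$ with probability at least $1-128NTM/m\ge1-\delta/2$. We work on this event.

Let $V_k=\|y_{k+1}\|^2+\beta\sum_{t\le k}\|\Delta_t\|^2$. Then $V_t-V_{t-1}=\|z_t\|^2-2z_t^\top F_t^\top y_t$. Substituting $y_t=y_{t^-}-\sum_{t^-\le s<t}F_sz_s$ and summing,
$$
V_k=\|y_1\|^2+\sum_{t\le k}\|z_t\|^2-2\sum_{t\le k}z_t^\top F_t^\top y_{t^-}+2\sum_{t\le k}\ \sum_{t^-\le s<t}z_t^\top F_t^\top F_sz_s .
$$
Let $Y=\max_{t\le N+1}\|y_t\|$ and $Z^2=\sum_{t\le N}\|z_t\|^2$. By Cauchy–Schwarz, the last two terms have absolute values at most $2\eta_1YZ\le YZ/4$ and $\eta_2Z^2\le Z^2/8$.

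Since $\|y_{k+1}\|^2\le V_k$ for every $k$, we get $Y^2\le\|y_1\|^2+\frac98Z^2+\frac14YZ$. Hence $Y\le\|y_1\|+\frac32Z$. Taking $k=N$ now gives
$$
V_N\ge\|y_1\|^2+\tfrac78Z^2-\tfrac14Z\big(\|y_1\|+\tfrac32Z\big)\ge\tfrac{15}{16}\|y_1\|^2+\tfrac14Z^2 .
$$
The lemma follows because $Q\preceq I$ and $Z^2\ge\sum_t\|\Delta_t\|_Q^2$. ∎

### A.3 Analysis of the algorithm (Lemma 3)

**Estimation.** We first show that, with probability at least $1-\delta'$, for all $i$,
$$
\tfrac14K(P_i)-\tau P_i^{-1}\ \preceq\ \hat K_i\ \preceq\ K(P_i)+\tau P_i^{-1}. \tag{5}
$$
This is immediate when $\hat K_i=K(P_i)/2$.

Otherwise we use Theorem 7.7.1 of Tropp (2015). Let $S_k$ be independent centred symmetric matrices with $\|S_k\|\le b$ and $\sum_k\mathbb ES_k^2\preceq V$, and let $v=\|V\|$. Applied to $\pm S_k$, the theorem gives, for $s\ge\sqrt v+b/3$,
$$
\Pr\Big[\big\|\textstyle\sum_kS_k\big\|\ge s\Big]\le\dfrac{8\operatorname{tr}V}{v}\exp\Big(-\dfrac{s^2/2}{v+bs/3}\Big).
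$$

Condition on $P_i$. The matrix $X=P_i^{1/2}\mathsf K(P_i;A)P_i^{1/2}$ satisfies $0\preceq X\preceq I$ and $\operatorname{tr}X\le M$. Put
$$
C=\mathbb EX,\qquad b=\frac1{2\tau},\qquad \tilde X=(C+2\tau I)^{-1/2}X(C+2\tau I)^{-1/2}.
$$
Then $0\preceq\tilde X\preceq bI$, $\mathbb E\tilde X\preceq I$ and $\operatorname{tr}\mathbb E\tilde X\le Mb$. Apply the inequality to $n_0$ centred copies of $\tilde X$, with $s=n_0/2$ and $V=n_0b(\mathbb E\tilde X+\mathbf e\mathbf e^\top)$ for any unit vector $\mathbf e$. Here $n_0b\le v\le2n_0b$, and the condition on $s$ holds because $n_0\ge18b$.

The failure probability is at most $8(Mb+1)e^{-n_0\tau/9}\le\delta'/L$. Outside this event, the average of the copies of $X$ lies between $\frac12C-\tau I$ and $\frac32C+\tau I$. A union bound over $i$ gives (5).

**Backward pass.** By (5) and $P_i^{-1}\succeq I$,
$$
P_{i+1}^{-1}\succeq\big(1-\tfrac1{4L}\big)I+2mK(P_i)\succeq\tfrac{47}{48}I+2mK(P_i).
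$$
Suppose that $P_i\preceq\theta Q$ with $\theta\ge1$. Then (4) and the fixed-point equation give $P_{i+1}\preceq\max(\frac{48}{47},\frac\theta2)\,Q$. Since $P_0\preceq2^LQ$, we obtain $P_L\preceq\frac{48}{47}Q$.

**Forward pass.** Let $P=P_{i,j}$. Since $P\preceq P_i$, (4) and (5) give $K(P)\succeq\hat K_i-\tau P^{-1}$. For real $x\ge0$,
$$
(1+\tau-x)(1+x)\le(1+\tau/2)^2\le e^\tau .
$$
Applying this to the eigenvalues of $P^{1/2}\hat K_iP^{1/2}$ gives
$$
P-PK(P)P\ \preceq\ (1+\tau)P-P\hat K_iP\ \preceq\ e^\tau(P^{-1}+\hat K_i)^{-1}=e^\tau P_{i,j+1}.
$$
The fresh mini-batch is independent of the past. So (3) yields
$$
\mathbb E\big[\|w_{t+1}\|^2_{P_{i,j}}\mid\text{past}\big]\le e^\tau\|w_t\|^2_{P_{i,j+1}} .
$$
These inequalities chain, because $P_{i,n}=P_{i+1}$ and $P_{i,0}=P_i$. As $P_0=I$,
$$
\mathbb E\|w_{\rm end}\|^2\le e^{\tau nL}\|w_1\|_{P_L}^2\le\tfrac{48}{47}e^{1/4}\|w_1\|_Q^2\le\tfrac32\|w_1\|_Q^2 . \qquad ∎
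$$

### A.4 The prophet inequality (Theorem 4)

Let $\mathcal E_0$ be the event that the lookahead run succeeds and satisfies the inequality of Lemma 2. Then $\Pr[\mathcal E_0]\ge\delta/2$. On $\mathcal E_0$ we have $\|\Delta_t\|^2\le4B$, so the left side of that inequality is at most $5\epsilon/4$. Hence, on $\mathcal E_0$,
$$
\|w_1\|_Q^2\le\tfrac43\epsilon,\qquad\sum_{t\le N}\|\Delta_t\|_Q^2\le5\epsilon . \tag{6}
$$
The first inequality is deterministic, and it holds because $\mathcal E_0$ is non-empty. Lemma 3 and the counts in Section 3.2 complete the proof. ∎

### A.5 Non-negative weights (Theorem 5)

Under Assumption 3, the available steps form the cone generated by the vectors $-H^{1/2}a_{ti}$, whatever the state. Our policy imitates a randomly chosen step of the planner, and uses feedback to adjust the length of that step. The derivation of (6) used only Assumption 1, so (6) holds here too.

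**Trimming.** Let $W=\sum_{t\le N}\Delta_t\Delta_t^\top$ for the lookahead run, and let $\Sigma_0=\mathbb E[W\mathbf 1_{\mathcal E_0}]$. Apply $\log\det S\le\operatorname{tr}(S-I)$ to $S=Q^{1/2}(I+\Sigma_0/\epsilon)Q^{1/2}$. This gives
$$
\log\det(I+\Sigma_0/\epsilon)\le\log\det Q^{-1}-\operatorname{tr}(I-Q)+\operatorname{tr}(Q\Sigma_0)/\epsilon\le mML+5=:\Gamma .
$$
The last step uses Lemma 1, (6), and the bound $\log\frac1s-(1-s)\le(1-s)\log\frac1s\le(1-s)L$ for each eigenvalue $s$ of $Q$.

Put $\Lambda=4\Gamma/\delta$, and note that $\Lambda\ge1024/\delta^2$. Define recursively
$$
\mathcal E_{i+1}=\mathcal E_i\cap\big\{\operatorname{tr}\big((\Sigma_i+\epsilon I)^{-1}W\big)\le\Lambda\big\},\qquad\Sigma_{i+1}=\mathbb E[W\mathbf 1_{\mathcal E_{i+1}}].
$$
By concavity, step $i$ lowers the non-negative quantity $\log\det(I+\Sigma_i/\epsilon)$ by at least
$$
\operatorname{tr}\big((\Sigma_i+\epsilon I)^{-1}(\Sigma_i-\Sigma_{i+1})\big)\ge\Lambda\Pr[\mathcal E_i\setminus\mathcal E_{i+1}].
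$$
So $\mathcal E=\bigcap_i\mathcal E_i$ has probability $p\ge\delta/2-\Gamma/\Lambda=\delta/4$. With $\Sigma=\mathbb E[W\mathbf 1_{\mathcal E}]=\lim_i\Sigma_i$, we have
$$
\operatorname{tr}\big((\Sigma+\epsilon I)^{-1}W\big)\le\Lambda\quad\text{on }\mathcal E. \tag{7}
$$

**A random step.** Let $\sigma$ be uniform on $\{1,\dots,N\}$ and independent of the run. Put $X=\mathbf 1_{\mathcal E}\Delta_\sigma$ and $\bar w=\mathbb E[w_{N+1}\mid\mathcal E]$. Then
$$
\|\bar w\|\le\sqrt\epsilon,\qquad\mathbb EX=\frac pN(w_1-\bar w),\qquad\mathbb EXX^\top=\frac\Sigma N\preceq4B\,I .
$$
Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\epsilon$. Subscripts $U$ and $\perp$ denote components in $U$ and $U^\perp$. Put $\xi=\sqrt N\,\Sigma^{-1/2}X_U$, with the inverse taken on $U$. By construction and (7),
$$
\mathbb E\xi\xi^\top=I_U,\qquad\mathbb EX_\perp\xi^\top=0,\qquad\|\xi\|^2\le\Lambda_1:=2N\Lambda,\qquad\|X_\perp\|^2\le2\epsilon\Lambda .
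$$

**The policy.** From here on, $t$ and $w_t$ refer to the causal run. On receiving a mini-batch, the policy draws $X_t$ from the conditional law of $X$ given that $\mathcal B_\sigma$ equals this mini-batch. The $X_t$ are i.i.d. copies of $X$, and each lies in the current cone. Let $\xi_t$ be the corresponding copies of $\xi$. Put
$$
\gamma=\frac{\delta'}{40L\Lambda_1^2},\qquad N'=\Big\lceil\frac{4L}\gamma\Big\rceil\le\frac{5L}\gamma,\qquad\kappa_t=\frac{\gamma N}{4p}\Big(1-\frac\gamma4\Big)^{t-1}.
$$
For $t\le N'$, the policy takes the step $\theta_tX_t$, where
$$
h_t=\sum_{s<t}(\kappa_s\mathbb EX-\theta_sX_s),\qquad\zeta_t=\sqrt N\,\Sigma^{-1/2}h_{t,U},\qquad\theta_t=\kappa_t+\gamma\,\xi_t^\top\zeta_t .
$$
It stops if some $\theta_t$ is negative. We analyse the unstopped recursion and show that this is unlikely. Summing the steps gives
$$
w_t=\bar w+(1-\gamma/4)^{t-1}(w_1-\bar w)+h_t. \tag{8}
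$$

**The component in $U$.** Given the past, $\zeta_{t+1}$ has mean $(1-\gamma)\zeta_t$ and total variance at most $2\Lambda_1(\kappa_t^2+\gamma^2\|\zeta_t\|^2)$. Also $(1-\gamma)^2+2\gamma^2\Lambda_1\le(1-\gamma/4)^2$. So $Z_t=\|\zeta_t\|^2/\kappa_t^2$ satisfies
$$
Z_1=0,\qquad\mathbb E[Z_{t+1}\mid\text{past}]\le Z_t+4\Lambda_1 .
$$
The maximal inequality for the non-negative supermartingale $Z_t+4\Lambda_1(N'+1-t)$ gives
$$
\Pr\Big[\max_{t\le N'+1}Z_t\ge\frac1{\gamma^2\Lambda_1}\Big]\le4\gamma^2\Lambda_1^2N'\le\frac{\delta'}2 .
$$
Outside this event $|\gamma\xi_t^\top\zeta_t|\le\kappa_t$ for all $t$, so every $\theta_t$ is non-negative. Moreover $(1-\gamma/4)^{N'}\le2^{-L}$, so by (2),
$$
\|h_{N'+1,U}\|\le2\sqrt B\,\frac{\kappa_{N'+1}}\gamma\le2\sqrt B\,\frac N\delta\,2^{-L}\le\frac{\sqrt\epsilon}{2048}.
$$
The middle term of (8) at $t=N'+1$ obeys the same bound, since $\|w_1-\bar w\|\le2\sqrt B$.

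**The component in $U^\perp$.** Because $\mathbb EX_\perp\xi^\top=0$, the process $h_{t,\perp}$ is a martingale. We have $\mathbb E\theta_t^2\le2\kappa_t^2(1+4\gamma^2\Lambda_1N')\le4\kappa_t^2$ and $\sum_t\kappa_t^2\le4\gamma N^2/\delta^2$. Therefore
$$
\mathbb E\|h_{N'+1,\perp}\|^2\le\frac{32\,\epsilon\Lambda\gamma N^2}{\delta^2}\le\frac{\epsilon\gamma\Lambda_1^2}{128}\le\frac{\epsilon\delta'}{128}.
$$
By Markov's inequality, $\|h_{N'+1,\perp}\|\le\sqrt\epsilon/3$ except with probability at most $\delta'/2$.

By (8), with probability at least $1-\delta'$ the final cost is at most $(1+\frac13+\frac1{1024})^2\epsilon\le2\epsilon$. Finally, $N'=O(L^2N^2\Lambda^2/\delta')$ and $\Lambda=O(NTM^2L/\delta^2)$. ∎

## Appendix B Proofs of the separations

### B.1 Theorem 6

Let $r=\lfloor NTM/(64\delta)\rfloor$, so that $r\ge2M$ and $r\ge NTM/(128\delta)$. Let $d=rM$. Use coordinates $0,1,\dots,d$, with $H=I$, $x_1=0$ and $x^\star=\mathbf e_0$.

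A mini-batch consists of a uniformly random $M$-subset of $\{1,\dots,d\}$, with an independent uniform sign $\varsigma$ for each index $j$ in it. The task $(j,\varsigma)$ has
$$
a=\varsigma\mathbf e_j+B^{-1/2}\mathbf e_0,\qquad\ell(x)=\log(1+e^{-a^\top x}).
$$

**Lookahead.** Call $(j,+)$ and $(j,-)$ partners. In the first window that contains partners, add $\frac12\sqrt B\,a$ to $x$ for each of the two. Give weight zero to everything else. This reaches $x^\star$ exactly, and the intermediate cost is $(B+1)/4\le B$.

Two given mini-batches contain partners with probability at least $\frac12\big(1-(1-M/d)^M\big)\ge M/(4r)$. The complete windows contain at least $NT/8$ pairs of mini-batches. So the expected number of pairs containing partners is $\mu\ge NTM/(32r)\ge2\delta$. By symmetry these events are pairwise independent. The second moment method gives success probability at least $\mu/(1+\mu)\ge\delta$.

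**Causal policies.** Suppose that $\mathbb ER(x_{N'+1})\le1/2$. Let $J_t$ be the index set of mini-batch $t$, and put
$$
S=\mathbb E\sum_{t\le N'}\sum_{j\in J_t}x_{t+1,j}^2 .
$$
Given the history up to step $t$, an index $j\in J_t$ never appears again with probability at least $(1-1/r)^{N'}\ge e^{-2N'/r}$. In that case its coordinate keeps the value $x_{t+1,j}$. Splitting each coordinate according to its last appearance gives $e^{-2N'/r}S\le1/2$.

Let $c_{tj}$ be the multiple of $a$ added for index $j$ at step $t$. Then $|c_{tj}|=|x_{t+1,j}-x_{t,j}|$, where $x_{t,j}$ is zero or the value left by the previous appearance of $j$. Hence $\mathbb E\sum c_{tj}^2\le4S$.

The final value of coordinate $0$ is $B^{-1/2}\sum c_{tj}$. Its mean is at least $1-2^{-1/2}>1/4$. Cauchy–Schwarz therefore gives
$$
B\le64N'MS\le32N'Me^{2N'/r}\le32Mr\,e^{3N'/r}.
$$
Since $32Mr\le\sqrt B$, we conclude that $N'\ge\frac r6\log B$. ∎

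### B.2 Theorem 7

We may assume that $T$ is even. Put $d=T$, $J=\lceil200/\epsilon\rceil$, $\rho=2^{-J-5}$, $z^*=\rho/16$ and $\alpha=1/2$.

The parameter is $x=(f,z,v,g,h)$, with $f,z\in\mathbb R$, $v\in\mathbb R^d$ and $g,h\in\mathbb R^{\lceil e^T\rceil}$. Initially $f=1$ and all other coordinates are zero. A task is equally likely to be a *mover* or a *gate*:
$$
\ell_{\rm mover}=\tfrac12\big(\varsigma v_j-f/\sqrt d+g_i\big)^2,\qquad\ell_{\rm gate}=\tfrac12\big(z-k^\top v/\sqrt d+h_i\big)^2 .
$$
The indices $i,j$, the sign $\varsigma$ and the *key* $k\in\{\pm1\}^d$ are independent and uniform. The cost is
$$
R(x)=(1-z/z^*)^2+100\,\|h\|^2/(z^*)^2+\tfrac\epsilon2\|g\|^2 .
$$

Each loss is $\frac12(a^\top x)^2$ with $\|a\|^2\le3$. The update is $x_{t+1}=x_t-c_ta_t$, with $c_t=\frac12u_ta_t^\top x_t$. In $N'$ steps, some index $i$ repeats with probability at most $N'^2e^{-T}$. If none repeats, $\|g\|^2$ and $\|h\|^2$ are the sums of $c_t^2$ over movers and gates respectively.

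**Lookahead.** By Chernoff bounds, the following hold with probability $1-e^{-\Omega(T)}$, where the constant depends on $\epsilon$.

- No index $i$ repeats, and the second half of the window contains at least $J$ gates.
- The keys of the first $J$ of these gates agree on a set $I$ of at least $2^{-J}d$ coordinates.
- The first half contains movers for at least $\rho d$ distinct $j\in I$ whose sign $\varsigma$ is the common value of the keys at $j$.

For the last point, condition on the second half. Until $|I|/2$ such indices have been found, each task supplies a new one with probability at least $2^{-J-3}$.

Give weight $1$ to one such mover for each index. Each sets $v_j=\varsigma f/(2\sqrt d)$ and multiplies $f$ by $1-1/(2d)$. So $f\ge3/4$ and $\|g\|^2\le1$ throughout. Afterwards $k^\top v/\sqrt d\ge3\rho/8=6z^*$ for each of the $J$ keys.

At each of the $J$ gates take $c_t=-z^*/J$. Together these steps move $z$ by $z^*$ and $v$ by at most $z^*$ in norm. Each of these gates therefore has residual at most $-4z^*$ when it arrives, and the required weight lies in $[0,1]$. All other tasks get weight zero. The final cost is at most $100/J+\epsilon/2\le\epsilon$, and the cost never exceeds $2$.

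**Causal policies.** Let $\theta=z^*\sqrt\epsilon/20$. The key of a gate is independent of the current $v$. By Hoeffding's inequality, except with probability $N'e^{-\theta^2d/2}$, every gate satisfies $k^\top v/\sqrt d\le\theta\|v\|$ on arrival. Suppose that this holds, that no index $i$ repeats, and that $R(x_{N'+1})\le1/2$.

Then $\sum c_t^2$ is at most $1/\epsilon$ over movers, and at most $(z^*)^2/200$ over gates. Non-negative weights give $c_ta_t^\top x_t\ge0$, and so $\|x_{t+1}\|^2\le\|x_t\|^2+3c_t^2$. Hence $\|x_t\|^2\le4/\epsilon$ throughout, and every gate has $k^\top v/\sqrt d\le z^*/10$.

The coordinate $z$ increases only at a gate with negative residual, which requires $z<z^*/10$. It then increases by $|c_t|\le z^*/10$. So $z\le z^*/5$ at the end, and $R\ge0.64$. This is a contradiction. Thus
$$
\Pr[R(x_{N'+1})\le1/2]\le N'e^{-\theta^2T/2}+N'^2e^{-T},
$$
which proves the theorem for small enough $c$.

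If the causal weights lie in $[0,1]$, delete $g$ and $h$. Then $\|x_t\|\le1$, and a gate replaces $z$ by a convex combination of $z$ and $k^\top v/\sqrt d$. The same conclusion follows in dimension $T+2$. ∎

### B.3 Proposition 8

Condition on the seed, and let $U_t$ denote the planner's weights. We generate the planner's pairs $(\mathcal B_t,U_t)$ one at a time, with the correct joint law. Suppose that $(b_s,u_s)_{s<t}$ have been generated and applied. Accept each fresh mini-batch $b$ with probability
$$
\Pr[U_{<t}=u_{<t}\mid\mathcal B_{<t}=b_{<t},\ \mathcal B_t=b],
$$
and give weight zero to rejected ones. By Bayes' rule, the accepted mini-batch has the conditional law of $\mathcal B_t$ given the history. Draw $u_t$ from its conditional law and apply it. After $N$ acceptances, the parameter has the required distribution.

The mean waiting time at stage $t$ is $1/\Pr[U_{<t}=u_{<t}\mid\mathcal B_{<t}=b_{<t}]$. Given $\mathcal B_{<t}$, the weights $U_1,\dots,U_{t-T}$ are determined. So $U_{<t}$ takes at most $|\mathcal U|^{T-1}$ values, and the expectation of this reciprocal is at most $|\mathcal U|^{T-1}$. ∎

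### B.4 Proposition 9

Let $x=(z,v,f)$ with $f\in\mathbb R^d$ and $d=10N'^2$. Take $x_1=0$, $\alpha=1$, $M=1$ and $R(x)=(z-1)^2+\|f\|^2$. A task is equally likely to be
$$
\tfrac12(v-\zeta)^2\qquad\text{or}\qquad\tfrac12(z-1)^2+\tfrac12(v+f_j-\zeta)^2,
$$
where $\zeta$ is uniform on $[0,1]$ and $j$ is uniform on $\{1,\dots,d\}$.

With probability $1/4$, the first two tasks are of these two kinds in this order. The planner then uses the first to set $v=\zeta_2$, and gives weight $1$ to the second. This reaches cost $0$.

For a causal policy, with probability at least $1-\frac1{20}-\frac15$, no index $j$ repeats and $|v_t-\zeta_t|\ge1/(10N')$ for all $t$. On this event, with sums and products taken over tasks of the second kind,
$$
1-z=\prod(1-u_t),\qquad\|f\|^2\ge\frac{\sum u_t^2}{100N'^2}.
$$
If $\sum|u_t|\le1/2$, then $R\ge1/4$. Otherwise $\sum u_t^2\ge1/(4N')$, and $R\ge1/(400N'^3)$. ∎
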